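# Distributed Online Aggregative Optimization without Connectivity Assumptions: Minimax Tracking for Range-Limited Robots in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies online aggregative optimization when the decisions are the positions of $N$ point robots in the unit square, and two robots can communicate only within distance $r\le 1/16$. The network then depends on the decisions, and the optimal configuration may be disconnected. We assume smooth costs with a strongly convex sum, with fixed constants, whose minimizer moves at most $v$ per robot and round. The robots' speed limit $c\le r$ exceeds $v$ by a large enough constant factor. We prove that the minimax squared tracking error per round has order
$$\frac{Nv^2}{r^2}+\min\Big\{\chi^{1/3}+\chi,\ \frac1r\Big\},\qquad \chi=\frac{Nv^2}{c^2}.$$
The same law governs dynamic regret when the constraints are inactive. The upper bound is attained by a deterministic algorithm with short messages, and the lower bound covers randomized algorithms with unlimited messages. The main tool is a distributed scheme that keeps a team connected while it follows arbitrary trajectories of speed $u$, with total squared deviation $O(1/r+Nu^2/r^2)$ after a transient. In three dimensions the bounds match up to a factor $\log(1/r)$.

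## I. Introduction

In aggregative optimization, each agent pays a cost that depends on its own decision and on an average to which all agents contribute. The framework was introduced in [1] and taken online in [2]. Carnevale, Camisa and Notarstefano [3] let costs, aggregation rules and constraints all vary, and proposed the result as a model of robot teams. In their example each decision is a position: every robot shadows an intruder, while the center of mass stays near a protected target.

The guarantee in [3] assumes a fixed connected graph. For robots with radios, however, the graph is determined by the variables being optimized. If the intruders are far apart, the optimal configuration is disconnected, and the team can communicate only by leaving it. We ask how much this must cost.

Distributed online optimization usually treats the network as given, whether fixed or time-varying [2]–[5]. The closest exception we know is the work of Lobel, Ozdaglar and Feijer [6], where links depend on the agents' states. Their problem is static, the agents seek a common point, and the links of a connected backbone work with positive probability at every distance.

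Robotics and networking offer two approaches. One preserves connectivity at all times, by restricting motion [7]–[9] or by deploying dedicated routers [10], [11]. The other allows disconnection and relies on message ferries or scheduled meetings [12]–[14]. There are also one-shot problems of moving points into a connected configuration [15], or between two connected configurations [16]. To our knowledge, this literature does not determine the least loss with which a team can follow a moving optimum, or when each approach attains it.

We make three contributions, under the assumptions of Section III-A.

1. We determine the minimax tracking loss up to constants in the plane, and up to $\log(1/r)$ in space. Beyond the term $Nv^2/r^2$, which is due to multi-hop delay, the whole planar team pays only $O(1/r)$ per round for its network, however large $N$ is.
2. We do the same for permanently connected teams. In the plane, permanent connectivity is order-optimal exactly when $\chi$ is at least of order $\min\{N,1/r\}$.
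3. We give a connectivity scheme for arbitrary, privately revealed trajectories of speed $u$. It uses speed $O(u)$ and keeps the hop diameter $O(1/r)$. In the plane, after a transient, it displaces only $O(1/(\ell r))$ robots by more than $\ell$, simultaneously for all $\ell$ above a lag of order $u/r$. This count is optimal for large teams when $r\le\ell\le1/5$.

Several ingredients are borrowed. The gradient step built on two averages comes from [1]–[3], holding an old cost for several rounds appears in [17], and ferrying comes from [12]. Hierarchies whose coarse levels change slowly are used for kinetic spanners [18]. Tree computations are standard [19], and lower bounds based on two distant groups of agents appear in [20]. The new elements are a multiscale schedule by which a team drafts, deploys and releases its own relays without disconnecting, and a lower bound that charges for every route information can take.

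Section II presents the model and the algorithm, and Section III states the results. Section IV applies them to surveillance. Proofs are in the Appendix.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $|\cdot|$ is the maximum norm or the cardinality of a set, and $\Pi_X$ is the projection on $X$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on the parameters $\mu,L$ below, and absolute constants where no cost function is involved. The spatial dimension is $m\in\{2,3\}$. We set $\lambda=1$ if $m=2$ and $\lambda=\log_2(1/r)$ if $m=3$.

## II. Problem Formulation and Algorithm Description

Robots $1,\dots,N$, with $N\ge2$, move in $\mathcal W=[0,1]^m$ from arbitrary initial positions. As in [3], they track the minimizer $x_t^\star$ of
$$F_t(x)=\sum_{i=1}^N f_{i,t}(x_i,\sigma_t(x)),\qquad \sigma_t(x)=\frac1N\sum_{i=1}^N\phi_{i,t}(x_i)\in\mathbb R^d, \tag{1}$$
over $X_t=X_{1,t}\times\dots\times X_{N,t}$. The graph $\mathcal G_t$ joins $i$ and $j$ when $\|x_{i,t}-x_{j,t}\|\le r$.

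In round $t$, robot $i$ stands at $x_{i,t}$ and does three things in order.

1. It learns $f_{i,t},\phi_{i,t},X_{i,t}$, wherever it stands. It may store and evaluate them.
2. It emits broadcast or addressed messages, and then receives those sent to it by its neighbors in $\mathcal G_t$.
3. It chooses $x_{i,t+1}\in\mathcal W$ with $\|x_{i,t+1}-x_{i,t}\|\le c$.

A robot also knows its label, its position, the round number and the parameters $N,r,c,v,\mu,L$. Collisions and interference are not modeled.

The tracking loss and the dynamic regret are
$$E_T=\sum_{t=1}^T\|x_t-x_t^\star\|^2,\qquad R_T=\sum_{t=1}^T\big(F_t(x_t)-F_t(x_t^\star)\big).$$
Robots may leave their sets $X_{i,t}$. The total squared violation is at most $E_T$. We call the constraints *inactive* if $\nabla F_t(x_t^\star)=0$ for all $t$. In that case the assumptions below give
$$\tfrac\mu2E_T\le R_T\le\tfrac L2E_T. \tag{2}$$

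The algorithm runs in *stages*, with stage $n$ starting in round $t_n$. Each robot maintains an estimate $z_i^n$ of its optimal position, called its *post*.

> **Algorithm 1: Relayed Aggregative Descent (robot $i$)**
>
> Set $z_i^0=x_{i,0}$. For $n=0,1,\dots$, using the data of round $t=t_n$:
> 1. Obtain $s^n=\frac1N\sum_j\phi_{j,t}(z_j^n)$.
> 2. Obtain $y^n=\frac1N\sum_j\nabla_2f_{j,t}(z_j^n,s^n)$.
> 3. Set $z_i^{n+1}=\Pi_{X_{i,t}}\big[z_i^n-\frac1L\big(\nabla_1f_{i,t}(z_i^n,s^n)+\nabla\phi_{i,t}(z_i^n)y^n\big)\big]$.

The two averages are obtained in one of two modes. Both use the nested lattices
$$\ell_k=2^{1-k},\qquad \Lambda_k=\ell_k\mathbb Z^m\cap\mathcal W,\qquad p_k(z)=\ell_k\lfloor z/\ell_k\rfloor\in\Lambda_k .$$
Note that $\Lambda_0=\{0\}$, $|\Lambda_k|\le(2/\ell_k)^m$ and $|p_k(z)-z|\le\ell_k$.

### A. Courier mode

The robots start stage $n$ at their posts. Let $k_r$ be the least $k$ with $2\ell_k\le r$. An average is computed as follows.

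Robots with the same $p_{k_r}(z_i^n)$ are neighbors. The one with the lowest label collects their sum and becomes a courier of level $k_r$. For $k=k_r-1,\dots,0$, each courier of level $k+1$ travels straight to $p_k(z_i^n)$ in $\lceil2\ell_k/c\rceil$ rounds. It meets the other couriers bound for that point and returns in the same time. The lowest label at each meeting keeps the sum and becomes a courier of level $k$. The same meetings, in reverse order, distribute the total.

After both averages, each robot travels straight to its new post and waits for the next stage.

### B. Backbone mode

At each scale, a few robots are drafted to occupy a patch of a grid, along which the others reach the next finer scale. The motion is planned in a virtual time $\tau\ge0$. Its inputs are a resolution $\varepsilon=\ell_K$, with $K\ge1$, and paths $z_i:[0,\infty)\to\mathcal W$ satisfying
$$|z_i(\tau)-z_i(\tau')|\le|\tau-\tau'|. \tag{3}$$

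*Stations.* Let $h$ be the largest power of two with $h\le r$. Let $\Gamma_k$ consist of $\Lambda_k$ and the segments of length $\ell_k$ between its points. For $\ell_k>h$ and $q\in\Lambda_k$, put
$$Q_k(q)=\{s\in\mathcal W:|s-q|\le8\ell_k\},\qquad S_k(q)=Q_k(q)\cap\Gamma_{k+1}\cap h\mathbb Z^m .$$
The points of $S_k(q)$ are *stations*.

*Drafting.* The *frames* of level $k$ are the intervals $I_{k,j}=[j\ell_k,(j+1)\ell_k]$, $j\ge0$. We define sets of available, candidate and drafted robots, denoted $\mathcal A_{k,j}$, $\mathcal C_{k,j}$ and $\mathcal D_{k,j}$. Every $\mathcal A_{0,j}$ is the whole team, and every $\mathcal A_{K+1,j}$ is empty. For $0\le k<K$, set $\mathcal C_{k,j}=\mathcal D_{k,j}=\emptyset$ if $j<3$, and otherwise
$$\mathcal C_{k,j}=\Big(\bigcap_{l=j-3}^{j+1}\mathcal A_{k,l}\Big)\setminus(\mathcal D_{k,j-2}\cup\mathcal D_{k,j-1}). \tag{4}$$

The set $\mathcal D_{k,j}$ is chosen in *census* $(k,j)$, held at virtual time $(j-3)\ell_k$. If $\ell_k\le h$, nobody is drafted. Otherwise the candidates are grouped by their *hub* $q=p_k(z_i((j-3)\ell_k))$.

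- If a group has at least $|S_k(q)|$ members, exactly that many are drafted, one per station. They form a *crew*.
- If it has fewer, all its members are drafted, and no crew is formed.

The robots passed to the next level are
$$\mathcal A_{k+1,2j}=\mathcal A_{k+1,2j+1}=\mathcal C_{k,j}\setminus(\mathcal D_{k,j}\cup\mathcal D_{k,j+1}). \tag{5}$$

*Motion.* Call $I_{k,j}$ an *own frame* of robot $i$ if $i\in\mathcal A_{k,j}\setminus\mathcal A_{k+1,2j}$. Its *destination* is $p_k(z_i(j\ell_k))$ if $i\in\mathcal A_{k,j+1}$, and $p_{k-1}(z_i(j\ell_k))$ otherwise. To *walk* is to move at constant speed, changing the coordinates one after another.

All robots start at the origin. A robot spends each own frame walking to its destination, with one exception. A crew member from census $(k,j)$, with hub $q$ and station $s$, moves as follows.

| Frame | First half | Second half |
|---|---|---|
| $I_{k,j-1}$ | walk to $q$ | move uniformly from $q$ to $s$ |
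| $I_{k,j}$ | rest at $s$ | rest at $s$ |
| $I_{k,j+1}$ | move uniformly from $s$ to $q$ | walk to the destination |

Between the two walks the crew is *deployed*. We write $x_i(\tau)$ for the position of robot $i$. Its *anchor* $\hat x_i(\tau)$ is its hub while deployed, and $x_i(\tau)$ otherwise.

*Execution.* In the first $\lceil2/c\rceil$ rounds, the configuration is scaled uniformly to the origin. Stages then last $2H$ rounds, and the first $n_0$ stages are spent at the origin. The input paths interpolate $z_i(n\varepsilon)=z_i^{n_0+n}$ linearly.

In stage $n_0+n$ the robots rest at $x(n\varepsilon)$ for $H$ rounds. They hold the censuses that are due, in order of increasing level, and compute the two averages. During the other $H$ rounds, virtual time advances uniformly to $(n+1)\varepsilon$. The parameters $H$, $n_0$ and $\varepsilon$ are fixed in the analysis.

## III. Performance Analysis

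### A. Assumptions

**Assumption 1 (Convexity).** Each $X_{i,t}\subseteq\mathcal W$ is nonempty, closed and convex. Each $F_t$ is $\mu$-strongly convex on $\mathbb R^{Nm}$.

**Assumption 2 (Regularity).** The functions $F_t$ and $f_{i,t}$ have $L$-Lipschitz gradients. Each $\phi_{i,t}$ is differentiable and $L$-Lipschitz.

**Assumption 3 (Variation).** $\|x_{i,t+1}^\star-x_{i,t}^\star\|\le v$ for all $i$ and $t$.

**Assumption 4 (Speeds).** $0<\kappa_0v\le c\le r\le1/16$. The constant $\kappa_0\ge1$ depends only on $\mu,L$ and is fixed in Appendix G.

Data sequences satisfying Assumptions 1–3 are *admissible*. Local costs may be nonconvex, aggregation rules may be nonlinear, and nothing is assumed about $\mathcal G_t$. We put $\rho=1-\mu/(2L)$ and $\chi=Nv^2/c^2$.

### B. Preparatory Lemmas

**Lemma 1.** *Let Assumptions 1–3 hold, let the averages be exact, and let stages last at most $P$ rounds. There is $\gamma\ge1$, depending only on $\mu,L$, such that for all $i$ and $n$,*
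$$\|z_i^n-x_{i,t_n}^\star\|\le\gamma(\rho^n+vP).$$
*If $v=0$, the bound $\gamma\rho^n$ holds for arbitrary stage lengths.*

*Proof.* See Appendix A.

**Lemma 2.** *Let $c\le r\le1/16$. In courier mode, an average takes $\lesssim1/c$ rounds, and the sum of $\|x_t-z^n\|^2$ over those rounds is $\lesssim\lambda/c$.*

*Proof.* See Appendix B.

The next three lemmas concern the backbone schedule. They assume only (3) and $r\le1/16$.

**Lemma 3.** *The schedule defines continuous paths in $\mathcal W$ with virtual speed at most $72$. During an own frame of level $k$,*
$$\hat x_i(\tau)\in\Gamma_k,\qquad|\hat x_i(\tau)-z_i(\tau)|\le6\ell_k,\qquad|x_i(\tau)-z_i(\tau)|\le14\ell_k .$$

*Proof.* See Appendix C.

**Lemma 4.** *At every virtual time the graph is connected, with hop diameter $\lesssim1/r$. For a suitable integer $H\asymp1/r$, the robots can execute the schedule online and compute two successive exact averages in each rest period. Each link carries at most $d$ reals and $O(1)$ integers per round and direction.*

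*Proof.* See Appendix D.

**Lemma 5.** *Let $\tau>12$ and $k<K$. The number of robots with an own frame of level at most $k$ containing $\tau$ is $\lesssim\max\{\ell_k,r\}^{1-m}/r$. Moreover,*
$$\sum_i\|x_i(\tau)-z_i(\tau)\|^2\lesssim N\varepsilon^2+\lambda/r .$$

*Proof.* See Appendix E.

For the lower bound, call the first $\lceil N/2\rceil$ robots *left* and the others *right*. Let $o_i$ have first coordinate $0$ for left robots and $1$ for right robots, and all other coordinates $1/2$. Let $\mathbf e$ be the second basis vector, and let bars denote means over $i$. Take $X_{i,t}=\mathcal W$ and, for scalars $\pi_{i,t}$ and $a_{i,t}$,
$$f_{i,t}(x_i,s)=\tfrac12\|x_i-o_i-\pi_{i,t}\mathbf e\|^2+\tfrac12\|s-\bar o\|^2,\qquad\phi_{i,t}(x_i)=x_i+a_{i,t}\mathbf e. \tag{6}$$
Assumptions 1 and 2 hold with $\mu=1$ and $L=2$, and $\nabla F_t$ vanishes at
$$x_{i,t}^\star=o_i+\big(\pi_{i,t}-\tfrac12(\bar\pi_t+\bar a_t)\big)\mathbf e. \tag{7}$$
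We call (6) a *two-team sequence* if the points (7) lie in $\mathcal W$ and satisfy Assumption 3. It is *slow* if, in addition, $a_{i,t}=0$ and $|\pi_{i,t+1}-\pi_{i,t}|\le v$ for all $i,t$.

**Lemma 6.** *Let $c\le r\le1/16$, and let $P\ge2$ be an integer with $vP\le1$. Put $W=\min\{P,\lfloor1/(8c)\rfloor\}$ and*
$$M=\begin{cases}\infty,&P\le1/(8r),\\ 1/r,&1/(8r)<P\le1/(8c),\\ 1,&P>1/(8c).\end{cases}$$
*Every randomized algorithm satisfies*
$$\liminf_{T\to\infty}\ \sup\frac{\mathbb E[E_T]}T\gtrsim\min\Big\{Nv^2P^2,\ \frac WP\min\{N,M\}\Big\},$$
*where the supremum is over two-team sequences. For deterministic algorithms, slow sequences suffice.*

*Proof.* See Appendix F.

### C. Minimax loss and the cost of connectivity

**Theorem 1 (Upper bounds).** *Let Assumptions 1–4 hold. The parameters of Algorithm 1 can be chosen from $N,r,c,v,\mu,L$ so that the following hold for every $T$.*

*(i) In courier mode, $E_T\lesssim(\chi+\lambda\chi^{1/3})\,T+N/v$.*

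*(ii) In backbone mode, $E_T\lesssim(Nv^2/r^2+\lambda/r)\,T+N/v$. The graph $\mathcal G_t$ is connected for $t\ge\lceil2/c\rceil$, and for all $t$ if $\mathcal G_0$ is connected.*

*Both modes are deterministic, and their messages contain at most $d$ reals and $O(1)$ integers.*

*Proof.* See Appendix G.

Define
$$\Phi=\frac{Nv^2}{r^2}+\min\Big\{\chi^{1/3}+\chi,\frac1r\Big\},\qquad\Phi_{\rm con}=\frac{Nv^2}{r^2}+\min\Big\{N,\frac1r\Big\}.$$

**Theorem 2 (Lower bounds).** *Let $0<v\le c\le r\le1/16$. Every randomized algorithm, with unlimited messages, memory and computation, satisfies*
$$\liminf_{T\to\infty}\ \sup\ \mathbb E[E_T]/T\gtrsim\Phi,$$
*where the supremum is over two-team sequences. For deterministic algorithms, slow sequences suffice. On any two-team sequence, every round in which $\mathcal G_t$ is connected has*
$$\|x_t-x_t^\star\|^2\ge\tfrac1{64}\min\{N,1/r\}. \tag{8}$$

*Proof.* See Appendix H.

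Let $\mathcal E$ be the infimum, over all algorithms, of $\limsup_T\sup\mathbb E[E_T]/T$, with the supremum over admissible sequences. Let $\mathcal E_{\rm con}$ be the same infimum over algorithms that keep $\mathcal G_t$ connected for all $t\ge\lceil2/c\rceil$.

**Corollary 1 (Minimax law).** *Let $\mu\le1$ and $L\ge2$, and let Assumption 4 hold. Then*
$$\Phi\lesssim\mathcal E\lesssim\lambda\Phi,\qquad\Phi_{\rm con}\lesssim\mathcal E_{\rm con}\lesssim\lambda\Phi_{\rm con}.$$
*In the plane, therefore, $\mathcal E\asymp\Phi$ and $\mathcal E_{\rm con}\asymp\Phi_{\rm con}$. The same bounds hold for the average dynamic regret over admissible sequences with inactive constraints.*

*Proof.* For $\mathcal E$, use the better of the two modes. For $\mathcal E_{\rm con}$, use backbone mode or gather at the origin forever, which costs at most $3N$ per round. Two-team sequences are admissible and have inactive constraints, so Theorem 2 gives the lower bounds. The regret statement follows from (2). ∎

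**Remark 1 (Permanent or intermittent connectivity).** We have $\min\{\chi,1/r\}\le\Phi\le2\chi+\chi^{1/3}$. Hence $\Phi_{\rm con}\lesssim\Phi$ exactly when $\chi\gtrsim\min\{N,1/r\}$. For $\chi\le1$, insisting on connectivity multiplies the planar minimax loss by a factor of order $\min\{N,1/r\}\chi^{-1/3}$.

The backbone does not depend on how the posts are produced, so it can be combined with other controllers.

**Theorem 3 (Connected following).** *Let $r\le1/16$ and $u>0$. Suppose the robots start at the origin, and robot $i$ privately learns in round $t$ a point $w_{i,t}\in\mathcal W$, where $\|w_{i,t+1}-w_{i,t}\|\le u$. There are an absolute constant $C$ and a deterministic distributed algorithm with these properties.*

*(i) Robots move at most $288u$ per round, and every $\mathcal G_t$ is connected with hop diameter at most $C/r$.*

*(ii) For all $t\ge C/u$ and $\ell\ge Cu/r$,*
$$\big|\{i:\|x_{i,t}-w_{i,t}\|>\ell\}\big|\le\frac{C\ell^{1-m}}r,\qquad\|x_t-w_t\|^2\le C\Big(\frac{Nu^2}{r^2}+\frac\lambda r\Big).$$

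*Conversely, let $r\le\ell\le1/5$ and $N\ge\ell^{1-m}/r$. There are fixed points $w_i$ such that every connected configuration has at least $\ell^{1-m}/(Cr)$ robots with $\|x_i-w_i\|>\ell$.*

*Proof.* See Appendix I.

**Corollary 2 (Static set-up).** *Let Assumptions 1 and 2 hold, let $x_t^\star$ be constant, and let $c\le r\le1/16$. Courier mode with geometrically growing stages gives $E_T\lesssim(N+\lambda\log(T+1))/c$. On the static instance (6) with $\pi=a=0$, every permanently connected algorithm has loss linear in $T$.*

*Proof.* The first claim is proved in Appendix G. The second is (8). ∎

## IV. The Surveillance Scenario

Consider a planar version of the task in [3], with a fixed target $b$, intruders at $\hat p_{i,t}$, and
$$f_{i,t}(x_i,s)=\tfrac12\|x_i-\hat p_{i,t}\|^2+\tfrac12\|s-b\|^2,\qquad\phi_{i,t}(x_i)=x_i .$$
Suppose the intruders move at most $v$ per round, the unconstrained optimum stays in the square, and Assumption 4 holds with $3v/2$ in place of $v$. Each optimal position then moves at most $3v/2$ per round, so Theorem 1 applies. The family contains all slow sequences, so Theorem 2 applies as well. For deterministic algorithms, the minimax regret per round on this family has four regimes.

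| Team size | Order of the regret | Order-optimal strategy |
|---|---|---|
| $N\le c^2/v^2$ | $(Nv^2/c^2)^{1/3}$ | couriers, with period $\asymp(cNv^2)^{-1/3}$ |
| $c^2/v^2\le N\le c^2/(rv^2)$ | $Nv^2/c^2$ | couriers, without pause |
| $c^2/(rv^2)\le N\le r/v^2$ | $1/r$ | backbone |
| $N\ge r/v^2$ | $Nv^2/r^2$ | backbone |

In the third regime, the order of the whole team's regret depends only on the radio range.

## V. Conclusions

We determined the cost of online aggregative optimization for planar robots that must create their own network, and identified when they should stay connected. Three limitations remain. In three dimensions the bounds differ by $\log(1/r)$. The constants, including the speed ratio $\kappa_0$, are large and not optimized. With active constraints we bound the tracking loss, but make no claim about regret.

## Appendix

### A. Proof of Lemma 1

Put $\kappa=L/\mu$ and $\rho_0=1-1/\kappa$. Fix a stage and omit the index $t_n$. The map $G(x)=x-\nabla F(x)/L$ is the gradient of the convex, $\rho_0$-smooth function $\frac12\|x\|^2-F(x)/L$, so it is $\rho_0$-Lipschitz. Also $z^{n+1}=\Pi_X[G(z^n)]$ and $x^\star=\Pi_X[G(x^\star)]$.

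Let $\delta_{i,n}=\|z_i^n-x_{i,t_n}^\star\|$ and $\delta_n=\|z^n-x_{t_n}^\star\|/\sqrt N$. Both are at most $2$ for $n=0$. Projections are nonexpansive, so $\delta_{n+1}\le\rho_0\delta_n+vP$, and therefore
$$\delta_n\le2\rho_0^n+\kappa vP .$$

Let $x'$ be $x^\star$ with block $i$ replaced by $z_i^n$. Then $\|G_i(x')-G_i(x^\star)\|\le\rho_0\delta_{i,n}$. Between $x'$ and $z^n$, the aggregate changes by at most $L\delta_n$, and the average of the $\nabla_2f_j$ changes by at most $L(1+L)\delta_n$. The two points share block $i$, and $\|\nabla\phi_i\|\le L$. Hence
$$\|G_i(z^n)-G_i(x')\|\le\beta\delta_n,\qquad\beta=L(2+L).$$
It follows that $\delta_{i,n+1}\le\rho_0\delta_{i,n}+\beta\delta_n+vP$. For $n\ge1$ this gives
$$\delta_{i,n}\le2\rho_0^n+2\beta n\rho_0^{n-1}+\kappa(1+\beta\kappa)vP .$$
The claim follows because $\rho_0<\rho$. ∎

### B. Proof of Lemma 2

Since $p_k\circ p_{k+1}=p_k$ and $\Lambda_0=\{0\}$, each value enters the total exactly once. Trips at step $k$ have length at most $\sqrt3\,\ell_k$, so the speed limit holds.

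For $k\le k_r$ we have $\ell_k>r/4\ge c/4$. Step $k$ therefore lasts $\lesssim\ell_k/c$ rounds, and these durations sum to $\lesssim1/c$. In step $k$, at most $|\Lambda_{k+1}|\lesssim\ell_k^{-m}$ robots leave their posts, each by $\lesssim\ell_k$. The total squared displacement is $\lesssim c^{-1}\sum_{k<k_r}\ell_k^{3-m}\lesssim\lambda/c$. ∎

### C. Proof of Lemma 3

*Own frames.* By (4) and (5), $\mathcal A_{k+1,2j}\subseteq\mathcal A_{k,j}$. Hence each robot's own frames tile $[0,\infty)$, starting with $I_{0,0}$.

The levels of adjacent own frames differ by at most one. Indeed, suppose an own frame of level at least $k+2$ is adjacent to the own frame $I_{k,j}$. It lies in a frame $I_{k+1,j'}$ adjacent to $I_{k,j}$, and
$$i\in\mathcal A_{k+2,2j'}\subseteq\mathcal C_{k+1,j'}\subseteq\mathcal A_{k+1,j'-1}\cap\mathcal A_{k+1,j'+1}.$$
One of the frames $I_{k+1,j'\pm1}$ lies inside $I_{k,j}$. This contradicts $i\notin\mathcal A_{k+1,2j}$.

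*Duties do not overlap.* If $i\in\mathcal D_{k,j}$, then (4) and (5) show that $I_{k,j-1},I_{k,j},I_{k,j+1}$ are own frames of $i$. Duties at different levels thus occupy different own frames. By (4), two drafts at the same level have indices at least three apart.

*Walks.* Consider an own frame $I_{k,j}$ that begins with a walk. Unless it is $I_{0,0}$, the walk starts at the destination of the preceding own frame. By the definition of destinations, this point is

- $p_k(z_i(\tau'))$ with $|\tau'-j\ell_k|\le\ell_k$, if the preceding level is $k$ or $k+1$;
- $p_{k-1}(z_i(\tau'))$ with $|\tau'-j\ell_k|=2\ell_k$, if the preceding level is $k-1$.

In all cases, including $I_{0,0}$, the starting point lies in $\Lambda_k$. By (3), it is within $5\ell_k$ of $z_i(\tau)$ throughout the frame, in the maximum norm. The destination of an own frame of level $k$ lies in $\Lambda_k$ and is within $3\ell_k$ of $z_i(\tau)$. A crew member's hub is within $6\ell_k$ of $z_i(\tau)$ throughout its three frames.

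A walk between points of $\Lambda_k$ stays in $\Gamma_k$ and in the box spanned by its endpoints. This proves the claims on the anchor. A deployed robot lies in $Q_k(q)$, which gives the bound $14\ell_k$. Each walk or straight move has length at most $36\ell_k$ and lasts at least $\ell_k/2$, so the speed is at most $72$. ∎

### D. Proof of Lemma 4

*Step 1: crews.* The box $Q_k(q)$ has corners in $\Lambda_{k+1}$ and sides at most $16\ell_k$. Hence $q\in S_k(q)$ and $|S_k(q)|\lesssim\ell_k/h$. Any two stations are joined, through stations, by at most $(16m+1)\ell_k/h\le49\ell_k/h$ steps of length $h$.

A deployed crew occupies the points $q+\nu(s-q)$, $s\in S_k(q)$, for a common $\nu\in[0,1]$. Its members are therefore within $49\ell_k/h$ hops of one another, and one of them stands at $q$.

*Step 2: the main invariant.* Suppose $\ell_k>h$, $\tau\in I_{k,j}$ and $i\in\mathcal A_{k+1,2j}$. Let $q$ be the hub of $i$ in census $(k,j)$. Robot $i$ was an undrafted candidate, so its group formed a crew, which occupies $S_k(q)$ at time $\tau$. By (3), $|q-z_i(\tau)|\le5\ell_k$. Thus
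$$\{s\in\mathcal W:|s-z_i(\tau)|\le6\ell_{k+1}\}\subseteq Q_k(q). \tag{9}$$

We claim that *$i$ is within $100\ell_k/h$ hops of every member of this crew*. We use downward induction on $k$. By Step 1, it suffices to reach, in $100\ell_{k+1}/h$ hops from $i$, a robot at Euclidean distance at most $h$ from $S_k(q)$. Choose $j'\in\{2j,2j+1\}$ with $\tau\in I_{k+1,j'}$. There are three cases.

- Suppose $\ell_{k+1}=h$. No crews exist at levels $k+1$ and beyond, so $i$ stands at its anchor. By Lemma 3 and (9), it lies in $Q_k(q)$. All points of $h\mathbb Z^m\cap Q_k(q)$ are stations, and one is within $\sqrt3h/2$ of $i$.
- Suppose $\ell_{k+1}>h$ and $I_{k+1,j'}$ is an own frame of $i$. By Lemma 3 and (9), its anchor lies in $\Gamma_{k+1}\cap Q_k(q)$, hence within $h$ of a station. Either $i$ stands at its anchor, or Step 1 joins it to a robot that does in $49\ell_{k+1}/h$ hops.
- Otherwise $\ell_{k+1}>h$ and $i\in\mathcal A_{k+2,2j'}$. By induction, $i$ is within $100\ell_{k+1}/h$ hops of a robot at its hub $q'\in\Lambda_{k+1}$ from census $(k+1,j')$. Since $|q'-z_i(\tau)|\le5\ell_{k+1}$, (9) gives $q'\in S_k(q)$.

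The third case cannot occur at the largest $k<K$ with $\ell_k>h$. This starts the induction and proves the claim.

*Step 3: diameter.* A robot in an own frame of level $0$ has anchor $0$, and Step 1 applies if it is deployed. Every other robot is covered by Step 2 with $k=0$. So each robot is within $200/h$ hops of a robot at the origin, and the diameter is at most $400/h+1$.

*Step 4: causality.* For $k\ge1$, membership in $\mathcal A_{k,l}$ for $l\le j+1$ is determined by the censuses $(k-1,j')$ with $j'\le(j+3)/2$. These are held at times
$$(j'-3)\ell_{k-1}\le(j-3)\ell_k .$$
Levels are processed in increasing order, so each robot knows whether it is a candidate when census $(k,j)$ starts. It also knows its whole motion in an own frame when that frame begins.

Steps 1–3 hold for every choice of crews, and for every continuation of the inputs satisfying (3). By induction over the censuses, they therefore apply to the actual configuration at each census.

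*Step 5: holding a census.* If $\ell_k\le h$, no communication is needed. Otherwise let $\tau=(j-3)\ell_k$, and consider a candidate $i$ with hub $q=p_k(z_i(\tau))$.

By (4), $i\in\mathcal A_{k,j-3}$. If $k\ge1$, apply Step 2 at level $k-1$. By (9), $q$ is one of the occupied stations, so $i$ is within $200\ell_k/h$ hops of a robot standing at $q$. For $k=0$, Step 3 gives the same conclusion.

At each occupied point of $\Lambda_k$, the lowest label becomes a root. It grows a breadth-first tree of depth $D=200\ell_k/h+1$, which contains every candidate with that hub. Counts of these candidates are summed up the tree. The total, and disjoint intervals of ranks, are then sent down. Each candidate learns its rank and the size of its group, and hence its assignment.

A tree stays within distance $Dr\lesssim\ell_k$ of its root, so each robot belongs to $O(1)$ trees. All trees can thus be processed together in $O(D)$ rounds, with $O(1)$ integers per message. Summing over levels gives $O(1/r)$ rounds. Finally, each average needs one upward and one downward pass on a spanning tree rooted at the origin, which has depth $O(1/r)$ by Step 3. ∎

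### E. Proof of Lemma 5

Suppose $i\notin\mathcal A_{l+1,2j}$, with $l<K$. By (4) and (5), one of the following holds:

(a) $j<3$;

(b) $i\in\mathcal D_{l,j'}$ for some $j'$ with $|j'-j|\le2$;

(c) $l\ge1$ and $i\notin\mathcal A_{l,j'}$ for some $j'\in[j-3,j+1]$.

In case (c), the same situation recurs with $(l-1,\lfloor j'/2\rfloor)$ in place of $(l,j)$. The left endpoint of the frame changes by at most $4\ell_l$.

Start from an own frame of level $k'\le k$ containing $\tau$, and repeat until (a) or (b) holds, say at $(l,j)$. Then
$$|j\ell_l-\tau|\le\ell_{k'}+4(\ell_{l+1}+\dots+\ell_{k'})\le4\ell_l .$$
Case (a) would give $\tau\le6\ell_l\le12$. Hence $i\in\mathcal D_{l,j'}$ with $|j'\ell_l-\tau|\le6\ell_l$, which leaves at most $13$ values of $j'$ for each $l$.

The set $\mathcal D_{l,j'}$ is empty unless $\ell_l>h$, which implies $\ell_l>r$. In that case
$$|\mathcal D_{l,j'}|\le\sum_{q\in\Lambda_l}|S_l(q)|\lesssim\ell_l^{1-m}/r .$$
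Summing this geometric series over $l\le k$ proves the first claim. With Lemma 3, it gives
$$\sum_i\|x_i(\tau)-z_i(\tau)\|^2\lesssim N\varepsilon^2+\frac1r\sum_{\ell_k>r}\ell_k^{3-m}+r^{-m}\sum_{\ell_k\le r}\ell_k^2\lesssim N\varepsilon^2+\frac\lambda r .\qquad∎$$

### F. Proof of Lemma 6

Let $g$ denote the first coordinate. By (7), $g(x_{i,t}^\star)$ is $0$ for left robots and $1$ for right robots.

*The data.* Divide time into blocks $[b,b+P)$, with $b=0,P,2P,\dots$. In each block draw an independent uniform sign $\omega$, and put
$$\xi_t=\omega v\min\{t-b,\ b+P-t\}.$$
Then $|\xi_t|\le1/2$ and $|\xi_{t+1}-\xi_t|\le v$. Over a block, $\sum|\xi_t|=v\lfloor P^2/4\rfloor$, so Cauchy–Schwarz gives $\sum\xi_t^2\ge v^2P^3/25$.

Let $J_0$ be the set of left robots with $g(x_{i,b})\le1/4$. We use one of two constructions, with all unspecified $\pi_{i,t}$ and $a_{i,t}$ equal to zero.

- For a randomized algorithm, draw an independent uniform label $i_0$ in each block. Set $J=\{i_0\}$ and $a_{i_0,t}=N\xi_t$. These data do not depend on the algorithm, so we may fix its random bits.
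- For a deterministic algorithm, set $J=J_0$ and $\pi_{i,t}=\xi_t$ for $i\in J$. Each choice of signs then determines a fixed slow sequence.

Both constructions give two-team sequences. Fix a block with $b\ge2P$ and condition on the earlier blocks. We show that the expected loss in the window $[b-W,b+P)$ is
$$\gtrsim\min\{NW,\ Nv^2P^3,\ MW\}. \tag{10}$$
Each round belongs to at most two windows, so summing (10) over blocks proves the lemma.

Suppose first that $|J_0|<N/4$. Then more than $N/4$ left robots have $g>1/4$ in round $b$. Since $cW\le1/8$, they have $g>1/8$ in the preceding $W$ rounds. The loss is at least $NW/256$, and (10) holds.

Now let $|J_0|\ge N/4$. With probability at least $1/4$ we have $J\subseteq J_0$, and we condition on such a $J$. The optimum of each right robot is then $o_i-\theta\xi_t\mathbf e$, where $1/8\le\theta\le1/2$. Compare the two executions with $\omega=\pm1$. They agree through round $b$, and only robots in $J$ receive different data. It suffices to bound the sum of their losses.

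*How influence spreads.* Put $U_b=J$. Obtain $U_{t+1}$ by adding to $U_t$ every robot that neighbors a member of $U_t$ in round $t$ *in at least one of the two executions*. By induction, a robot outside $U_t$ has received the same messages before round $t$ in both executions. It therefore has the same position and emits the same messages in round $t$. This accounts also for information conveyed by the absence of a message.

For $i\in U_t$, its position in round $t$ of either execution ends a chain of points with these properties:

- The chain starts at the position of a member of $J$ in round $b$.
- Each point is the position of a member of $U_t$ in some execution and some round of $[b,t]$.
- There are $t-b$ motion steps, each of length at most $c$.
- The other steps, at most $t-b$ in number, are radio steps of length at most $r$. Each leads to a robot not yet used in the chain.

This also follows by induction. For a member of $U_t$, append a motion step. A new member of $U_{t+1}$ has the same position in both executions in round $t$. Append to its neighbor's chain a radio step to that position, and then a motion step in the desired execution.

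*Case 1: throughout the block, all members of $U_t$ have $g\le3/4$ in both executions.* A right robot outside $U_t$ uses one position against two optima that are $2\theta|\xi_t|$ apart. Its two losses sum to at least $2\theta^2\xi_t^2\ge\xi_t^2/32$. A right robot in $U_t$ loses at least $1/8$ in total, which is more. There are at least $N/3$ right robots, so the total loss is $\gtrsim Nv^2P^3$.

*Case 2: in some round of the block, a member of $U_t$ has $g>3/4$ in some execution.* Its chain crosses the strip $1/4<g\le3/4$. The chain has length at most $P(r+c)$, so this is impossible if $P\le1/(8r)$.

Cut the chain at its first point beyond the strip, and start it at the last earlier point with $g\le1/4$. All intermediate points lie in the strip, and there is at least one. If $P\le1/(8c)$, motion steps cover at most $1/8$, so there are at least $3/(8r)$ radio steps. All but at most one of them end in the strip, at distinct robots. Hence, in every case, at least $M/4$ distinct robots visit the strip during the block, each in some execution.

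Each such robot has $g\in[1/8,7/8]$ for the $W$ rounds ending with its visit, and loses at least $W/64$ in them. The total loss is at least $MW/256$. This proves (10). ∎

### G. Proof of Theorem 1 and Corollary 2

*Courier mode.* By Lemma 2, there is an integer $P_0\asymp1/c$ such that two averages and the trip to the new post fit in $P_0$ rounds. Outside the averages, robot $i$ lies on the segment from $z_i^n$ to $z_i^{n+1}$. By Lemmas 1 and 2, if stages last $P\ge P_0$ rounds, the loss in stage $n$ is
$$\lesssim NP(\rho^{2n}+v^2P^2)+\lambda/c. \tag{11}$$
Choose $P=\max\{P_0,\lceil\chi^{-1/3}/c\rceil\}$. Then
$$Nv^2P^2\lesssim\chi+\chi^{1/3},\qquad\frac1{cP}\le\chi^{1/3},\qquad P\lesssim\frac1v .$$
Sum (11) over the complete stages, and bound the last partial stage by $3NP$. This proves (i).

For Corollary 2, let stage $n$ last $\lceil P_0\rho^{-n}\rceil$ rounds. With $v=0$, the same estimate bounds its loss by a constant times $NP_0\rho^n+\lambda/c$. The number of stages that begin by round $T$ is $\lesssim\log(T+1)$, which gives the claim.

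*Backbone mode.* Take $H$ from Lemma 4 and $P=2H$. Let $C_0$ be an absolute constant with $P\le C_0/r$, and set
$$\kappa_0=\max\{1440\gamma,\ 5\gamma C_0\}.$$
Assumption 4 then gives $5\gamma vP\le1$. Let $\varepsilon\le1$ be the least power of two with $\varepsilon\ge5\gamma vP$, and let $n_0$ be the least integer with $\rho^{n_0}\le vP$.

The first $n_0$ stages have exact averages, since all robots are at the origin. As long as the averages remain exact, Lemma 1 gives, for $n\ge n_0$,
$$\|z_i^n-x_{i,t_n}^\star\|\le2\gamma vP,\qquad\|z_i^{n+1}-z_i^n\|\le5\gamma vP\le\varepsilon .$$
So (3) holds up to the next stage, whose averages are then exact by Lemma 4. By induction, both properties hold forever.

By Lemma 3, a robot moves at most $72\varepsilon/H\le1440\gamma v\le c$ per round. Connectivity follows from Lemma 4 and from the fact that the initial scaling destroys no edge.

Virtual time exceeds $12$ after $\lesssim1/c+n_0P+P/\varepsilon\lesssim1/v$ rounds. Each of these rounds costs at most $3N$. In every later round, $\|z_i(\tau)-x_{i,t}^\star\|\lesssim\varepsilon\lesssim v/r$, and Lemma 5 bounds the loss by a constant times $Nv^2/r^2+\lambda/r$. This proves (ii). ∎

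### H. Proof of Theorem 2

Apply Lemma 6 with three values of $P$, using $v\le c\le r$.

- With $P=\lfloor1/(8r)\rfloor$, we have $W=P$ and $M=\infty$. The bound is $\gtrsim Nv^2/r^2$.
- With $P=\lfloor1/(8c)\rfloor$, we have $W=P$ and $M\ge1/r$. The bound is $\gtrsim\min\{\chi,1/r\}$.
- If $\chi\le1$, take $P=\lfloor\chi^{-1/3}/(8c)\rfloor$. Then $vP\le(v/(cN))^{1/3}\le1$, and both $Nv^2P^2$ and $W/P$ have order $\chi^{1/3}$. The bound is $\gtrsim\chi^{1/3}$.

The largest applicable bound is $\gtrsim\Phi$.

For (8), suppose all left robots have $g>1/4$, or all right robots have $g\le3/4$. Then the loss is at least $N/48$. Otherwise, a path in $\mathcal G_t$ crosses the strip $1/4<g\le3/4$. It has at least $1/(2r)-1\ge1/(4r)$ robots in the strip, and each loses at least $1/16$. ∎

### I. Proof of Theorem 3

Let $P=2H\asymp1/r$. If $uP>1$, the robots stay at the origin, and (i) and (ii) hold for large $C$. Otherwise, let $\varepsilon\le1$ be the least power of two with $\varepsilon\ge uP$. Run the backbone schedule from round $0$, with $z_i(n\varepsilon)=w_{i,nP}$.

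Condition (3) holds. Lemmas 3 and 4 give (i), since $72\varepsilon/H\le288u$. For $t\ge C/u$, the virtual time $\tau$ exceeds $12$, and $\|w_{i,t}-z_i(\tau)\|\le2\varepsilon$. Lemma 5 then gives the bound on $\|x_t-w_t\|^2$.

In an own frame of level $k$,
$$\|x_{i,t}-w_{i,t}\|\le14\sqrt3\,\ell_k+2\varepsilon\le27\ell_k .$$
If $\ell\ge27\varepsilon$, a deviation above $\ell$ therefore requires $\ell_k>\ell/27$ and $k<K$. The count in (ii) follows from Lemma 5.

For the converse, take the sites $5\ell\mathbb Z^m\cap\mathcal W$. Their number $B\ge2$ satisfies $(5\ell)^{-m}\le B\le\ell^{-m}$. Place all the $w_i$ at sites, with at least $n=\lfloor\ell/r\rfloor$ at each. In a connected configuration, call a site *occupied* if some robot is within distance $\ell$ of it.

If at least $B/2$ sites are unoccupied, their robots give $Bn/2$ deviations above $\ell$. Otherwise more than $B/2$ sites, and so at least two, are occupied. A path of the graph then crosses the shell of radii $(\ell,2\ell]$ around each occupied site, and has at least $n$ robots in it. These shells are disjoint, and their points are farther than $\ell$ from every site. In both cases at least $Bn/2\gtrsim\ell^{1-m}/r$ robots deviate by more than $\ell$. ∎
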